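\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teor}{Theorem}[section]
\newtheorem{lem}[teor]{Lemma}
\newtheorem{prop}[teor]{Proposition}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{defi}[teor]{Definition}
\newtheorem{ques}[teor]{Question}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}

\newcommand{\Ff}{\mathbb{F}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\Mat}{\mathrm{Mat}_{k\times n}(\Ff_2)}

\begin{document}
\title{Equal Requests are Hardest up to a Constant Factor for Binary Codes of Polynomially Large Service Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
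\maketitle

\begin{abstract}
A functional PIR code serves $t$ copies of any one request from disjoint sets of servers, and a functional batch code serves any $t$ requests. Lember and Riet asked whether the first property implies the second. They gave a small counterexample, and proved that equal requests are hardest locally, and asymptotically for uniformly random matrices of fixed dimension. We treat arbitrary binary matrices and arbitrary requests.

We prove that there are absolute constants $c,C>0$ such that every binary $t$-functional PIR code of dimension $k$ with $t\ge Ck^5$ is a $\lfloor ct\rfloor$-functional batch code. The requests may arrive online, and the equal requests in the hypothesis need only be served fractionally. In this range the number of requests that a matrix can serve is therefore determined, up to a constant factor, by a weighted covering radius.

The loss of a constant factor cannot be avoided. We give matrices with arbitrarily large $t$ for which the loss is at least $2$, and matrices with $t=2^{\Omega(\sqrt k)}$ for which it is at least $5/4$.
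\end{abstract}

\section{Introduction}

Let $G\in\Mat$ have rank $k\ge1$ and columns $\bfg_1,\ldots,\bfg_n$. The columns describe $n$ servers, each storing a linear combination of $k$ data symbols. A \emph{request} is a nonzero vector $\bfr\in\Ff_2^k$, and $A\subseteq[n]$ is a \emph{recovery set} for $\bfr$ if $\bfg(A):=\sum_{e\in A}\bfg_e=\bfr$. A sequence of requests is \emph{served} by giving its terms pairwise disjoint recovery sets. This is the functional version~\cite{ZEY} of batch codes~\cite{IKOS} and PIR codes~\cite{FVY}. As in~\cite{LR}, let $t_{\bfr P}(G)$ be the largest number of copies of $\bfr$ that $G$ can serve, let $t_{fP}(G)=\min_{\bfr\ne\mathbf0}t_{\bfr P}(G)$, and let $t_{fb}(G)$ be the largest $t$ such that $G$ can serve every sequence of $t$ requests. Following~\cite{DHRST}, we call the service \emph{online} if each recovery set is chosen before the next request is known.

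We also use a fractional parameter, a service rate in the sense of~\cite{AJKKS}. Let $\tau(G)$ be the largest $\tau$ such that every request has a random recovery set containing each $e\in[n]$ with probability at most $1/\tau$. Picking one of $t$ disjoint recovery sets at random shows that
$$t_{fb}(G)\le t_{fP}(G)\le\tau(G).$$
By the minimax theorem,
\begin{equation}\label{radius}
\frac1{\tau(G)}=\max_w\ \max_{\bfr}\ \min_{A:\,\bfg(A)=\bfr}w(A),
\end{equation}
where $w$ runs over the probability distributions on $[n]$. The expression after $\max_w$ is the $w$-weighted covering radius of the code with parity-check matrix $G$.

Lember and Riet~\cite{LR} put forward the principle that equal requests are the hardest ones, and asked if $t_{fb}(G)=t_{fP}(G)$. They showed that this holds for $k=2$ and fails for a $3$-by-$4$ matrix. They confirmed the principle for sequences close to a constant one, when $G$ contains enough copies of every nonzero vector, and asymptotically for uniformly random $G$ with $k$ fixed. The equality is now also known for the simplex code, by the proof of the Functional Batch Code Conjecture, see~\cite{EZ}. The lengths of the shortest codes of the two kinds are compared in~\cite{ZEY,KRS,EZ}.

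For an arbitrary matrix we are aware only of elementary bounds. Serving the requests greedily loses a factor $k$. Reserving a basis for each request loses a factor of order $\log t_{fP}(G)$, see the proof of Corollary~\ref{all}, and this method does lose that much on the simplex code. Rounding a linear program over the column types has an additive loss exponential in $k$.

Our main result, Theorem~\ref{main}, is that for absolute constants $c,C>0$ and every binary matrix $G$,
$$\tau(G)\ge Ck^5\quad\Longrightarrow\quad \lfloor c\,\tau(G)\rfloor\le t_{fb}(G)\le t_{fP}(G)\le\tau(G),$$
and that the lower bound is attained online. Nothing is assumed about the length or the structure of $G$, or about the sizes of its recovery sets. For $\tau(G)<Ck^5$ we do not know whether a constant factor suffices.

The difficulty is that the given recovery sets of two requests may cross like the rows and columns of a grid, so new recovery sets have to be found. We build each of them from four pieces. Three are sparse random sets whose sums are close to uniform in entropy, and whose individual laws do not depend on the current request. They are coupled so that their total is close to the request, and the fourth piece corrects the difference. Most of the work is to show that such random sets remain available while a constant fraction of the capacity is used up.

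Sect.~\ref{blocks} collects three tools. In Sect.~\ref{trimming} we trim random column sets so that their union is dominated by a product measure. In Sect.~\ref{richsets} we show that a random eighth of the columns supports the sets that we need. In Sect.~\ref{global} we prove the main theorem, and in Sect.~\ref{gap} we show that its constant cannot be close to $1$. Sect.~\ref{conclusion} concludes.

\section{Building blocks}\label{blocks}

Fix an integer $t$ with $1\le t\le\tau(G)$. All probability spaces are finite. Entropy $H$, binary entropy $h$ and relative entropy $D$ use natural logarithms, and $D(X\|\mu)$ is the relative entropy of the law of $X$ with respect to $\mu$. We write $[n]_p$ for the random subset of $[n]$ containing each element independently with probability~$p$.

A \emph{cut} is a set $\{e:\bfg_e\notin W\}$, where $W$ is a proper subspace of $\Ff_2^k$. Every recovery set for a request outside $W$ meets this set, so
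\begin{equation}\label{cutsize}
|T|\ge t\quad\text{for every cut }T.
\end{equation}
An ordered basis $(\bfv_1,\ldots,\bfv_k)$ of $\Ff_2^k$ has the cuts
$$T_j=\{e:\bfg_e\notin\langle\bfv_{j+1},\ldots,\bfv_k\rangle\},\qquad T_1\subseteq\cdots\subseteq T_k.$$
The first $j$ coordinates of $\bfg(A)$ in this basis depend only on $A\cap T_j$. For each ordered basis we fix a linear order on $[n]$ in which all the $T_j$ are initial segments, and call it the \emph{order of the basis}. There are at most $2^{k^2}$ cuts and at most $2^{k^2}$ ordered bases.

A law $\mu$ on the subsets of a finite set is \emph{decreasing} if $\mu(A)\ge\mu(B)$ whenever $A\subseteq B$. If $X\sim\mu$, let $\mu_T$ be the law of $X\cap T$. Such marginals of decreasing laws, and products of decreasing laws, are again decreasing.

\begin{prop}\label{leaders}
There is a decreasing law $\mu$ on the subsets of $[n]$ such that, for $X\sim\mu$, the sum $\bfg(X)$ is uniform on $\Ff_2^k$, $|X|\le k$, and $\PP(e\in X)\le1/t$ for all $e$.
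\end{prop}

\begin{proof}
Let $w$ be a probability distribution on $[n]$. Compare sets $A$ lexicographically by the pair $(w(A),\sum_{e\in A}2^e)$, and let $A_\bfr$ be the least set with sum $\bfr\in\Ff_2^k$. By (\ref{radius}) we have $w(A_\bfr)\le1/t$. If $A\subseteq A_\bfr$ and some $B$ with $\bfg(B)=\bfg(A)$ preceded $A$, then $(A_\bfr\setminus A)\triangle B$ would precede $A_\bfr$ and have sum $\bfr$. So the $2^k$ sets $A_\bfr$ form a family closed under taking subsets, and in particular $|A_\bfr|\le k$.

The uniform law on this family is thus decreasing, and has $\bfg(X)$ uniform and $|X|\le k$. The laws with these three properties form a compact convex set, and for every $w$ we have found a member with $\EE\,w(X)\le1/t$. By the minimax theorem one member works for all $w$.
\end{proof}

We fix this $\mu$. Its being decreasing is used through the next lemma.

\begin{lem}\label{delete}
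Let $\nu$ be a decreasing law, let $X$ be a random set, and let $X'\subseteq X$ be a function of $X$. Then $D(X'\|\nu)\le D(X\|\nu)+H(X\mid X')$.
\end{lem}

\begin{proof}
We have $D(X'\|\nu)=-H(X')-\EE\ln\nu(X')\le-H(X')-\EE\ln\nu(X)$, and $H(X)-H(X')=H(X\mid X')$.
\end{proof}

For a law $\nu$ on $\Ff_2^k$, let $\Delta_j(\nu)$ be the relative entropy of its first $j$ coordinates with respect to the uniform law on $\Ff_2^j$.

\begin{lem}\label{three}
Let $\nu_1,\nu_2,\nu_3$ be laws on $\Ff_2^k$ and let $\bfr\in\Ff_2^k$. There is a coupling of $\bfu^l\sim\nu_l$, $l=1,2,3$, such that $\bfy=\bfr+\bfu^1+\bfu^2+\bfu^3$ satisfies
$$\sum_{i\le j}\PP(y_i=1)\le18\sum_{l=1}^3\Delta_j(\nu_l)\qquad\text{for all }j\in[k].$$
\end{lem}

\begin{proof}
We generate the coordinates in turn. At coordinate $i$, let $\theta_{l,i}$ be the conditional mean of $(-1)^{u^l_i}$ under $\nu_l$, given $u^l_1,\ldots,u^l_{i-1}$. If $|\theta_{l,i}|\le1/3$ for all $l$, choose $(u_i^1,u_i^2,u_i^3)$ among the four triples with sum $r_i$, with probabilities
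$$\frac14\Big(1+\sum_{l=1}^3\theta_{l,i}(-1)^{u_i^l}\Big).$$
Under the uniform law on these triples the three bits are unbiased and pairwise independent. So these are indeed probabilities, and the conditional means are $\theta_{l,i}$. If some $|\theta_{l,i}|>1/3$, choose the three bits independently with the required means. In this way $\bfu^l\sim\nu_l$, and $\PP(y_i=1)\le9\sum_l\EE\,\theta_{l,i}^2$. The chain rule and Pinsker's inequality give $\Delta_j(\nu_l)\ge\frac12\sum_{i\le j}\EE\,\theta_{l,i}^2$.
\end{proof}

\begin{rem}
It is classical that coset leaders can be chosen to be closed under subsets, see~\cite{HKL}. Lemma~\ref{three} is an entropic relative of a result of Green and Tao on sums of three dense sets~\cite[Proposition 3.2]{GT}, which goes back to Frankl's work on $3$-wise intersecting families. Coupling one coordinate at a time is Marton's method~\cite{Marton}.
\end{rem}

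\section{Random column sets: trimming}\label{trimming}

In this section and the next we assume that $n\le t2^k$ and $t\ge Ck^5$, where $C$ is a large absolute integer constant. Put
$$L=k^2+\ln t,\qquad \eta=2^{-10}/L,\qquad\varepsilon=\exp(-14L).$$
Note that $t2^{k^2}\le\exp(L)$. As $kL^2\le2t/C+2t^{1/5}\ln^2t$ and $t\ge C$, we can choose $C$ so that
\begin{equation}\label{large}
t\ge2^{16}kL^2.
\end{equation}

Let $\cF_0\subseteq\cdots\subseteq\cF_m$ be a filtration, and let $X_i\subseteq[n]$ be $\cF_i$-measurable random sets such that, for a constant $a>0$,
\begin{equation}\label{setting}
|X_i|\le k,\qquad \PP(e\in X_i\mid\cF_{i-1})\le a,\qquad am\le2^{-8}.
\end{equation}
In round $i$ we expose the indicators of $X_i$ one by one, in an $\cF_{i-1}$-measurable order of $[n]$. The \emph{hazard} $p_{i,e}$ is the conditional probability of $e\in X_i$, given $\cF_{i-1}$ and the indicators exposed before $e$. Thus $\EE(p_{i,e}\mid\cF_{i-1})\le a$. A hazard is \emph{small} if it is at most $\eta$.

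We declare each pair $(i,e)$ \emph{open} or \emph{closed}, by a rule that looks only at $p_{1,e},\ldots,p_{i,e}$. Column $e$ has a budget, initially $b_{0,e}=1/32$. In round $i$ put $b^+_{i,e}=b_{i-1,e}+4a$.
\begin{enumerate}
\item If $p_{i,e}$ is small, then $b_{i,e}=b_{i,e}^+$. The pair is open if and only if the small hazards among $p_{1,e},\ldots,p_{i-1,e}$ sum to at most $1/32$.
\item If $\eta<p_{i,e}\le b_{i,e}^+/2$, then the pair is open and $b_{i,e}=b_{i,e}^+-p_{i,e}$.
\item Otherwise the pair is closed and $b_{i,e}=b_{i,e}^+$.
\end{enumerate}
The \emph{trimmed set} is $\widehat X_i=\{e\in X_i:(i,e)\text{ is open}\}$. We always have $\eta\le b_{i,e}\le1/16$. At one column the open hazards of case 1 sum to at most $1/32+\eta$, and those of case 2 to at most $1/32+4am$. Hence
\begin{equation}\label{cap}
\sum_{i:\ (i,e)\text{ open}}p_{i,e}\le\frac18\qquad\text{for every }e.
\end{equation}

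Trimming removes elements that were easy to predict, so it should lose little information. For a cut $T$ we measure the loss by
$$Z_{i,T}=\sum_{e\in T:\ (i,e)\text{ closed}}h(p_{i,e}).$$
Call time $i\ge0$ \emph{good} if at every column the small hazards of rounds $1,\ldots,i$ sum to at most $1/32$, and $\sum_{e\in T}\ln(1/b_{i,e})\le5|T|$ for every cut $T$.

\begin{prop}\label{trim}
Assume (\ref{setting}).
\begin{enumerate}
\item[(i)] Every increasing real function $f$ on the subsets of $[n]$ satisfies
$$\EE\big(f(\widehat X_1\cup\cdots\cup\widehat X_m)\mid\cF_0\big)\le\EE f([n]_{1/8}).$$
\item[(ii)] If time $i-1$ is good, then $\EE(Z_{i,T}\mid\cF_{i-1})\le10a|T|$ for every cut $T$.
\item[(iii)] With probability at least $1-\varepsilon$, all times are good and $\sum_iZ_{i,T}\le4|T|$ for every cut $T$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $F$ be the multilinear extension of $f$ to $[0,1]^n$. It is increasing in each variable. During the exposure let $z_e=1$ if $e$ has already entered a trimmed set. Otherwise let $z_e$ be $1/8$ minus the sum of the open hazards met so far at $e$, which is nonnegative by (\ref{cap}). Only the exposure of an open pair $(i,e)$ with $z_e<1$ changes $z$, and it changes only $z_e$. If the hazard is $p$, the new conditional mean of $z_e$ is $p+(1-p)(z_e-p)\le z_e$. So $F(z)$ is a supermartingale. It starts at $\EE f([n]_{1/8})$, and its final value is at least $f(\bigcup_i\widehat X_i)$.

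(ii) If time $i-1$ is good, a closed pair $(i,e)$ has $p_{i,e}>b_{i-1,e}/2$. From $h(p)\le p(1+\ln(1/p))$ and $b_{i-1,e}\le1/16$ we get
\begin{equation}\label{loss}
Z_{i,T}\le2\sum_{e\in T}p_{i,e}\ln(1/b_{i-1,e}).
\end{equation}
Now take the conditional expectation.

(iii) Fix $e$, and let $q_i=p_{i,e}$ if this hazard is small and $q_i=0$ otherwise. Since $\exp(x)\le1+2x$ on $[0,1]$, we have $\EE(\exp(q_i/\eta)\mid\cF_{i-1})\le\exp(2a/\eta)$. Therefore
\begin{equation}\label{smallhaz}
\PP\Big(\sum_iq_i>\frac1{32}\Big)\le\exp\Big(\frac{2am-1/32}\eta\Big)\le\exp(-16L).
\end{equation}

Next fix a cut $T$ and $\cF_{i-1}$-measurable numbers $c_{i,e}\in[0,2/\eta]$. We claim that
\begin{equation}\label{ville}
\PP\Big(\exists j\le m:\ \sum_{i\le j}\sum_{e\in T}c_{i,e}(p_{i,e}-2a)\ge|T|\Big)\le\exp(-16L).
\end{equation}
Put $\beta=\eta/(4k)$. Condition on $\cF_{i-1}$, write $\preceq$ for the order of round $i$, and let $\alpha_e=\beta c_{i,e}p_{i,e}$ and $A=\sum_{e\in T}\alpha_e$. Given the indicators before $e$, the numbers $\alpha_{e'}$ with $e'\preceq e$ are known. Moreover, the sum of $\alpha_{e'}$ over $e'\in T$ with $e'\succeq e$ has the same conditional mean as the sum of $\beta c_{i,e'}$ over $e'\in T\cap X_i$ with $e'\succeq e$. The latter sum is at most $2\beta k/\eta=1/2$. In the inequality
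$$A^s\le s!\sum_{e_1\preceq\cdots\preceq e_s}\alpha_{e_1}\cdots\alpha_{e_s}$$
we can thus sum out $e_s,\ldots,e_2$ in turn, to get $\EE A^s\le s!\,2^{1-s}\EE A$ for $s\ge1$. So, still conditionally on $\cF_{i-1}$,
$$\EE\exp(A)\le1+2\EE A\le\exp\Big(2a\beta\sum_{e\in T}c_{i,e}\Big).$$
Hence $\exp\big(\beta\sum_{i\le j}\sum_{e\in T}c_{i,e}(p_{i,e}-2a)\big)$ is a supermartingale in $j$. By the maximal inequality the probability in (\ref{ville}) is at most $\exp(-\beta|T|)$, and the claim follows from (\ref{cutsize}) and (\ref{large}).

We apply (\ref{smallhaz}) to every column, and (\ref{ville}) to every cut with the two choices $c_{i,e}=2/b^+_{i,e}$ and $c_{i,e}=\ln(1/b_{i-1,e})$. The exceptional events have total probability at most $(n+2\cdot2^{k^2})\exp(-16L)\le\varepsilon$. Suppose that none occurs. We have $\ln(b^+_{i,e}/b_{i,e})\le2p_{i,e}/b^+_{i,e}$ and $\ln(b^+_{i,e}/b_{i-1,e})\ge4a/b^+_{i,e}$, so
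$$\ln(1/b_{i,e})-\ln(1/b_{i-1,e})\le\frac2{b^+_{i,e}}(p_{i,e}-2a).$$
The first choice now gives $\sum_{e\in T}\ln(1/b_{j,e})\le(\ln32+1)|T|\le5|T|$, and all times are good. The second choice and (\ref{loss}) then give $\sum_iZ_{i,T}\le2(|T|+10am|T|)\le4|T|$.
\end{proof}

\begin{rem}
The bound on $\EE A^s$ is the classical energy inequality, see~\cite{Garsia}. Keeping conditional selection probabilities under control by martingales is familiar from online edge colouring, see e.g.~\cite{BSVW}.
\end{rem}

\section{A random eighth of the servers is rich}\label{richsets}

Put $K=2^{15}$. A column set will be useful to us if it supports a good imitation of $\mu$.

\begin{defi}\label{richdef}
A set $S\subseteq[n]$ is \emph{rich} if for every ordered basis, with cuts $T_1,\ldots,T_k$, there is a random set $X\subseteq S$ with $|X|\le k$ such that
$$\PP(e\in X)\le\frac Kt\quad\text{for all }e,\qquad D(X\cap T_j\|\mu_{T_j})\le\frac{K|T_j|}t\quad\text{for all }j.$$
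\end{defi}

A superset of a rich set is rich. To find rich sets we plant trimmed samples from $\mu$ in a random set, and then condition on that set. Planting is used in a similar spirit in the proof of the spread lemma in~\cite{MNSZ}.

\begin{prop}\label{rich}
The set $[n]_{1/8}$ is rich with probability at least $0.99$.
\end{prop}

\begin{proof}
Fix an ordered basis. Let $m=\lfloor t/256\rfloor\ge t/512$, and let $X_1,\ldots,X_m$ be independent with law $\mu$. Then (\ref{setting}) holds with $a=1/t$ and the natural filtration. Trim all the sets in the order of the basis. Let $\mathcal E$ be the event that the conclusion of Proposition~\ref{trim}(iii) fails.

By independence, $p_{i,e}$ depends only on the part of $X_i$ before $e$. So we may also generate all $m$ sets together, one column at a time, and we build a set $S$ along the way. Let $\cH_e$ be generated by the indicators of $X_1,\ldots,X_m,S$ at the columns before $e$. It determines the hazards at $e$, and which pairs $(i,e)$ are open. By (\ref{cap}),
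$$\pi_e:=\PP\Big(e\in\bigcup_i\widehat X_i\ \Big|\ \cH_e\Big)\le\frac18.$$
Put $e$ into $S$ if $e\in\bigcup_i\widehat X_i$, and otherwise do so with probability $(1/8-\pi_e)/(1-\pi_e)$, using a fresh coin. Then $\PP(e\in S\mid\cH_e)=1/8$. It follows that $S$ has the law of $[n]_{1/8}$. It also follows that, for any initial segment $T$, the set $S\setminus T$ is independent of all that was generated on $T$.

Fix $S^*\subseteq[n]$, and use a star for probabilities, expectations and entropies conditional on $S=S^*$. The independence just noted has two consequences. If an event $\mathcal A$ is determined on an initial segment $T$, then
\begin{equation}\label{density}
\PP^*(\mathcal A)=\PP(\mathcal A\mid S\cap T=S^*\cap T)\le8^{|T|}\PP(\mathcal A).
\end{equation}
If $\xi\ge0$ is determined on the columns up to and including $e$, then
\begin{equation}\label{onestep}
\EE^*(\xi\mid\cH_e)\le8\,\EE(\xi\mid\cH_e).
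\end{equation}
Indeed, given $\cH_e$, the only relevant further condition is whether $e\in S$, and both outcomes have probability at least $1/8$.

Suppose that $\PP^*(\mathcal E)\le1/t$. Let $I$ be uniform on $[m]$ and independent of the rest. We show that, under $\PP^*$, the set $X=\widehat X_I\subseteq S^*$ is as Definition~\ref{richdef} requires for our basis. By (\ref{onestep}) and (\ref{cap}) we have $\sum_i\PP^*(e\in\widehat X_i)\le1$, so $\PP^*(e\in X)\le1/m\le K/t$.

Let $T$ be a cut of the basis, and write $\bfX=(X_i\cap T)_{i\le m}$ and $\widehat\bfX=(\widehat X_i\cap T)_{i\le m}$. As $T$ is an initial segment, $\widehat\bfX$ is a function of $\bfX$. By (\ref{density}),
$$D^*(\bfX\|\mu_T^{\otimes m})\le|T|\ln8\le3|T|.$$
Let $x_{i,e}$ and $\widehat x_{i,e}$ be the indicators of $e\in X_i$ and $e\in\widehat X_i$. The chain rule gives
$$H^*(\bfX\mid\widehat\bfX)\le\sum_{e\in T}\sum_{i\le m}H^*(x_{i,e}\mid\cH_e,\widehat x_{i,e}).$$
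At an open pair $x_{i,e}=\widehat x_{i,e}$, and we put $\ell_{i,e}=0$. At a closed pair put $\ell_{i,e}=-\ln p_{i,e}$ if $x_{i,e}=1$, and $\ell_{i,e}=-\ln(1-p_{i,e})$ if $x_{i,e}=0$. Entropy is at most cross-entropy, so the $(i,e)$ term above is at most $\EE^*\ell_{i,e}$. At a closed pair $\EE(\ell_{i,e}\mid\cH_e)=h(p_{i,e})$. Hence (\ref{onestep}) yields
$$H^*(\bfX\mid\widehat\bfX)\le8\,\EE^*\sum_iZ_{i,T}\le8\big(4|T|+m|T|\,\PP^*(\mathcal E)\big)\le40|T|.$$
By Lemma~\ref{delete} we get $D^*(\widehat\bfX\|\mu_T^{\otimes m})\le43|T|$. Relative entropy is convex, and it is superadditive with respect to a product law. So
$$D^*(X\cap T\|\mu_T)\le\frac1m\sum_iD^*(\widehat X_i\cap T\|\mu_T)\le\frac{43|T|}m\le\frac{K|T|}t,$$
as required.

By Markov's inequality, the sets $S^*$ with $\PP^*(\mathcal E)>1/t$ have total probability at most $t\varepsilon$ under the law of $[n]_{1/8}$. Summing over the ordered bases gives at most $2^{k^2}t\varepsilon\le\exp(-13L)<0.01$.
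\end{proof}

\section{PIR is hardest up to a constant: global hardness at large service rate}\label{global}

\begin{teor}\label{main}
There is an absolute constant $C$ such that every $G\in\Mat$ of rank $k$ with $\tau(G)\ge Ck^5$ can serve online every sequence of $\lfloor2^{-34}\tau(G)\rfloor$ requests. In particular, every binary $t$-functional PIR code of dimension $k$ with $t\ge Ck^5$ is a $\lfloor2^{-34}t\rfloor$-functional batch code.
\end{teor}

\begin{proof}
Let $t=\lfloor\tau(G)\rfloor$. If a vector occurs as a column more than $t$ times, keep only $t$ copies. This preserves $\tau\ge t$: in a random recovery set, replace the copies of that vector by one uniformly chosen kept copy if their number is odd, and by nothing if it is even. So we may assume $n\le t2^k$, and Sects.~\ref{trimming} and~\ref{richsets} apply.

Let $m=\lfloor2^{-34}t\rfloor$ and $a=K/t$, so that $am\le2^{-8}$. Serving $m$ requests online is a finite game with perfect information, in which one of the two sides has a winning strategy. It is therefore enough to fix a rule giving each request $\bfr_i$ as a function of the earlier recovery sets, and to describe a randomized service that succeeds against this rule with positive probability.

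\medskip\noindent\emph{The state.} Assign each column independently and uniformly to one of three \emph{pools} $S_0^1,S_0^2,S_0^3$ or to the \emph{reserve} $R_0$. In round $i$ we will choose sets $X_i^l\subseteq S^l_{i-1}$ and $Y_i\subseteq R_{i-1}$. Each of the three sequences $(X_i^l)_i$ is trimmed with its own budgets, where $\cF_i$ records the initial assignment and all of the first $i$ rounds. We put
$$S_i^l=S_{i-1}^l\setminus\widehat X_i^l,\qquad R_i=R_{i-1}\setminus Y_i.$$
Call the state at time $i$ \emph{safe} if the three sets $S_i^l$ are rich, time $i$ is good for the three sequences, and $|R_i\cap T|\ge|T|/8$ for every cut $T$. Once a state is not safe, we give up and take all later sets $X_i^l,Y_i$ to be empty.

We protect the reserve by exponential weights, as in online routing~\cite{AAFPW}. With $\lambda=t/k$, let
$$\psi_{i,T}=\exp\Big(\lambda\frac{|(R_0\setminus R_i)\cap T|}{|T|}\Big),\qquad\Psi_i=\sum_{T\text{ a cut}}\psi_{i,T}.$$

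\medskip\noindent\emph{One round.} Suppose that all states up to time $i-1$ are safe, and condition on $\cF_{i-1}$. Give column $e$ the weight
$$w(e)=\sum_{T\ni e}\frac{\psi_{i-1,T}}{|T|},\qquad\text{so that}\quad w([n])=\Psi_{i-1}.$$
For $j=k,k-1,\ldots,1$ let $f_j\in R_{i-1}$ have least weight subject to $\bfg_{f_j}\notin\langle\bfg_{f_{j+1}},\ldots,\bfg_{f_k}\rangle$. Such a column exists because $R_{i-1}$ meets every cut. Write $w_j=w(f_j)$ and $w_{k+1}=0$. Then $w_1\ge\cdots\ge w_{k+1}$. Let $T_1,\ldots,T_k$ be the cuts of the ordered basis $(\bfg_{f_1},\ldots,\bfg_{f_k})$. Every column in $R_{i-1}\cap T_j$ has weight at least $w_j$, so
\begin{equation}\label{heavy}
|T_j|\le8\,|\{e:w(e)\ge w_j\}|.
\end{equation}

Give $X_i^l$ the law that the richness of $S^l_{i-1}$ provides for this basis, and trim it in the order of the basis. This is consistent with (\ref{setting}). Since $T_j$ is an initial segment, $\widehat X_i^l\cap T_j$ is a function of $X_i^l\cap T_j$. By the chain rule, $H(X_i^l\cap T_j\mid\widehat X_i^l\cap T_j)$ is at most the mean of the loss $Z_{i,T_j}$ of the $l$th sequence. Lemma~\ref{delete} and Proposition~\ref{trim}(ii) therefore give
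$$D(\widehat X_i^l\cap T_j\|\mu_{T_j})\le\frac{K|T_j|}t+10a|T_j|=\frac{11K|T_j|}t.$$
Let $\nu_l$ be the law of $\bfg(\widehat X_i^l)$, written in our basis. The first $j$ coordinates of $\bfg(A)$ are a function of $A\cap T_j$, and they are uniform when $A\sim\mu$. By the data processing inequality, $\Delta_j(\nu_l)\le11K|T_j|/t$.

Draw $(\bfu^1,\bfu^2,\bfu^3)$ from the coupling of Lemma~\ref{three} for the request $\bfr_i$, with all coordinates taken in our basis. Then draw each $X_i^l$ from its law conditioned on $\bfg(\widehat X_i^l)=\bfu^l$. This leaves the law of each $X_i^l$ as prescribed. Let $Y_i=\{f_j:y_j=1\}$. The set
$$\widehat X_i^1\cup\widehat X_i^2\cup\widehat X_i^3\cup Y_i$$
has sum $\bfr_i$ and is disjoint from all earlier recovery sets. We use it to serve $\bfr_i$.

Summation by parts, Lemma~\ref{three} and (\ref{heavy}) give
\begin{align*}
\EE\,w(Y_i)&=\sum_{j=1}^k(w_j-w_{j+1})\,\EE|Y_i\cap\{f_1,\ldots,f_j\}|\\
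&\le\frac{54\cdot11K\cdot8}t\sum_{j=1}^k(w_j-w_{j+1})\,|\{e:w(e)\ge w_j\}|\le\frac{2^{28}}t\,w([n]).
\end{align*}
By (\ref{cutsize}) we have $\lambda|Y_i\cap T|/|T|\le1$ for every cut, so $\Psi_i\le\Psi_{i-1}+2\lambda w(Y_i)$. Thus
\begin{equation}\label{potential}
\EE(\Psi_i\mid\cF_{i-1})\le\Big(1+\frac{2^{29}\lambda}t\Big)\Psi_{i-1}.
\end{equation}
Both (\ref{potential}) and (\ref{setting}) also hold, trivially, after we have given up.

\medskip\noindent\emph{The probability of giving up.} The pools and the reserve only shrink. So if some state is not safe, then some time is not good, or some $S_m^l$ is not rich, or some cut has $|R_m\cap T|<|T|/8$. The first event has probability at most $3\varepsilon$, by Proposition~\ref{trim}(iii).

For the second event, condition on $\cF_0$ and apply Proposition~\ref{trim}(i) to the increasing function of $U$ indicating that $S_0^l\setminus U$ is not rich. This bounds $\PP(S_m^l\text{ is not rich})$ by $\PP(S_0^l\setminus Q\text{ is not rich})$, where $Q$ is a copy of $[n]_{1/8}$ independent of $S_0^l$. The set $S_0^l\setminus Q$ has the law of $[n]_{7/32}$, and $7/32>1/8$. By Proposition~\ref{rich} the second event has probability at most $0.03$.

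For the third event, Hoeffding's inequality and (\ref{cutsize}) show that $|R_0\cap T|\ge3|T|/16$ for all cuts, except with probability at most $2^{k^2}\exp(-t/128)$. By (\ref{potential}) we have $\EE\Psi_m\le2^{k^2}\exp(\lambda/32)$. So by Markov's inequality no cut loses more than $|T|/16$ reserve columns, except with probability at most $2^{k^2}\exp(-\lambda/32)$. By (\ref{large}) both bounds are below $0.01$.

Hence all $m$ requests are served with probability at least $0.9$.
\end{proof}

Here is what follows for matrices of any service rate.

\begin{cor}\label{all}
Let $G\in\Mat$ have rank $k$.
\begin{enumerate}
\item[(i)] We have $2^{-34}\tau(G)-Ck^5\le t_{fb}(G)\le t_{fP}(G)\le\tau(G)$.
\item[(ii)] If $t_{\bfr P}(G)\ge v$ for more than half of all requests $\bfr$, then $t_{fb}(G)\ge2^{-35}v-Ck^5$.
\item[(iii)] We have $\tau(G)/t_{fb}(G)=O(\log(k+1))$, with an absolute implied constant.
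\end{enumerate}
\end{cor}

\begin{proof}
Part (i) is immediate from Theorem~\ref{main}. In (ii), the requests in question together with $\mathbf0$ make up more than half of $\Ff_2^k$, so every vector is a sum of two of these vectors. Taking the symmetric difference of two random recovery sets shows that $\tau(G)\ge v/2$, and (i) applies.

For (iii) let $t=\lfloor\tau(G)\rfloor$. By Theorem~\ref{main} and $t_{fb}(G)\ge1$ we may assume $2\le t<Ck^5$. Let $X\sim\mu$, and let $T$ be the cut of a subspace $W$ of codimension $j$. The coset $\bfg(X)+W$ is uniform and is a function of $X\cap T$. So $j\ln2\le|T|\,h(1/t)$, which gives $|T|\ge jt/\log_2(3t)$. Edmonds' theorem~\cite{Edmonds} says that a matroid of rank $k$ on $[n]$ has $s$ disjoint bases if $|[n]\setminus A|\ge s(k-\operatorname{rank}A)$ for all $A\subseteq[n]$. Each basis serves any one request, so $t_{fb}(G)\ge\max\{1,\lfloor t/\log_2(3t)\rfloor\}$.
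\end{proof}

\section{The constant is bounded away from one}\label{gap}

In view of the results on random matrices in~\cite{LR}, one might hope that the ratio $t_{fb}(G)/t_{fP}(G)$ tends to $1$ in the range of Theorem~\ref{main}. It does not.

Let $F=\Ff_2^s$ and $N=2^s$. For $d\ge1$ and $k=sd$, identify $\Ff_2^k$ with the quotient of $F^{d+1}$ by the subspace of constant tuples $(x,\ldots,x)$. The matrix $G_{s,d}$ has $d+1$ blocks of $N-1$ columns. Column $z\in F\setminus\{0\}$ of block $j\in\{0,\ldots,d\}$ is the class of the tuple with $z$ in position $j$ and zeros elsewhere. A column set thus recovers the class of $(r_0,\ldots,r_d)$ exactly when, for some \emph{shift} $x\in F$, its part in block $j$ sums to $r_j+x$ for every $j$.

\begin{teor}\label{separation}
For all $s,d\ge1$ we have $t_{fP}(G_{s,d})\ge N$. Moreover:
\begin{enumerate}
\item[(i)] If $d+1=N^{N/2+1}$, then $t_{fb}(G_{s,d})\le N/2$.
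\item[(ii)] If $d=1250s$ and $s$ is large enough, then $t_{fb}(G_{s,d})\le\frac45N$. Here $N=2^{\sqrt{k/1250}}$.
\end{enumerate}
\end{teor}

\begin{proof}
Given a request $(r_0,\ldots,r_d)$ and a shift $x$, take column $r_j+x$ from each block $j$ in which this vector is nonzero. The $N$ shifts give $N$ disjoint recovery sets.

Now suppose that $v$ requests $(r_{i0},\ldots,r_{id})$, $i\in[v]$, are served with shifts $x_1,\ldots,x_v$. Block $j$ then serves the vectors $z_i=r_{ij}+x_i$. Each nonzero value can be served by a single column at most once, so the block uses at least
$$\phi_j=2\,|\{i:z_i\ne0\}|-|\{z_1,\ldots,z_v\}\setminus\{0\}|$$
columns. Thus $\phi_j<N$ for all $j$.

(i) Let $v=N/2+1$, and let $(r_{1j},\ldots,r_{vj})$ run through $F^v$ as $j$ varies. Whatever the shifts are, in some block all the $z_i$ are equal and nonzero. There $\phi_j=2v-1>N$.

(ii) Let $v=\lceil\frac45N\rceil$, and choose all $r_{ij}$ independently and uniformly. For fixed shifts the $\phi_j$ are independent, and
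$$\frac{\EE\phi_j}N\to\frac85-1+\exp\Big(-\frac45\Big)>1.049\qquad\text{as }s\to\infty.$$
Changing one $z_i$ changes $\phi_j$ by at most $2$. For large $s$, McDiarmid's inequality therefore gives
$$\PP(\phi_j<N)\le\exp\Big(-\frac{2(0.04N)^2}{4v}\Big)\le\exp\Big(-\frac N{1250}\Big).$$
There are $N^v\le2^{sN}$ choices of shifts. The probability that one of them has $\phi_j<N$ for all $j$ is at most $2^{sN}\exp(-sN)<1$. So some $v$ vectors cannot be served. If any of them are zero we omit them, which leaves at most $v$ requests that cannot be served.
\end{proof}

\begin{rem}
The case $s=1$ of (i) consists of four vectors of rank $3$ with sum zero. This is the counterexample in~\cite{LR}, credited there to Oksner and Skachek.
\end{rem}

\section{Conclusion}\label{conclusion}

For every binary matrix with $k$ rows and service rate at least $Ck^5$, serving equal requests, even fractionally, is within a constant factor as hard as serving arbitrary requests, even online. By (\ref{radius}), in this range a large weighted covering radius is, up to that factor, the only obstacle to being a good functional batch code.

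We have not optimized the factor $2^{-34}$ or the exponent $5$, and the proof does not give an efficient algorithm. By Theorem~\ref{separation}, the factor cannot exceed $4/5$ with any polynomial in place of $Ck^5$, and it cannot exceed $1/2$ if the lower bound on the service rate does not depend on $k$. Below our threshold we have only the logarithmic bound of Corollary~\ref{all}(iii), which leaves the following open.

\begin{ques}
Is $t_{fP}(G)/t_{fb}(G)$ bounded over all binary matrices $G$ of full row rank?
\end{ques}

\end{document}
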